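# Simultaneous Estimation of Normal Mean Vectors When the Partition into Independent Blocks Is Unknown

Claude

*Autonomous unpublished manuscript*

Krishnamoorthy and Sarkar obtained minimax shrinkage estimators of a normal mean vector whose unknown covariance matrix is block diagonal with known blocks. Their theorem is extended to blocks that are unknown, apart from an upper bound $b$ on their size. Under invariant quadratic loss, in dimension $p\ge3$ and with $n\ge b$ degrees of freedom, the new estimators are exactly minimax, with no condition on the covariances within blocks. Put $t=(b\log p)/n$ and $\rho=1/n+\min(t,t^2)$. For $n\ge2b$, one of the estimators attains at every parameter point at least the fraction $e^{-C\rho}$ of the risk reduction of the known-covariance James–Stein estimator. For large $p$, $3\le b\le p^{1/10}$ and $2b\le n\le p^{1/2}$, no estimator can guarantee more than the fraction $e^{-c\rho}$. Here $c$ and $C$ are positive absolute constants.

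*Key words and phrases:* minimax estimator, James–Stein estimator, block diagonal covariance, unknown partition, Wishart, lower bound.

## 1. INTRODUCTION

Let $X_i\sim N_{p_i}(\mu_i,\Sigma_i)$ and $Y_{i1},\dots,Y_{in_i}\sim N_{p_i}(0,\Sigma_i)$, $i=1,\dots,k$, be mutually independent, where $\mu_i$ and the positive definite $\Sigma_i$ are unknown. This is the canonical form of $k$ independent normal samples. Put $S_i=\sum_lY_{il}Y_{il}'$, $p=\sum p_i$ and $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_k)$, and write $X$ and $\mu$ for the stacked vectors. We estimate $\mu$ under the loss

$$L(\mu,\hat\mu)=(\hat\mu-\mu)'\Sigma^{-1}(\hat\mu-\mu).\tag{1.1}$$

The estimator $X$ is minimax, with constant risk $p$. We call $G(\hat\mu)=p-EL(\mu,\hat\mu)$ the *saving* of $\hat\mu$. If $\Sigma$ were known and $p\ge3$, the estimator of James and Stein [9] would save

$$G_0=(p-2)^2E(X'\Sigma^{-1}X)^{-1}.\tag{1.2}$$

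Minimax shrinkage with unknown scale or covariance was developed in [2, 9, 11], and Berger and Bock [3] treated unknown diagonal $\Sigma$. Krishnamoorthy and Sarkar [10, Theorem 2.1] assumed $p\ge3$ and $n_i>p_i$. With $F_i=X_i'S_i^{-1}X_i$, they proved that $[1-\phi(F_1,\dots,F_k)/\sum F_i]X$ is minimax if $\phi$ is differentiable, nondecreasing in each argument, and

$$0<\phi\le 2(p-2)/\max_i(n_i-p_i+3).$$

As they observe, this is a theorem about a patterned covariance matrix. It needs only enough observations for each block, however large $p$ is, but the blocks must be known.

For unrestricted covariance and $p>n\ge3$, Chételat and Wells [4] found estimators that dominate $X$ (see also the correction in [7]). These estimators take values in $X+\operatorname{range}(S)$. Their risk is therefore at least $p-n$, so they save at most $n$, while $G_0=p-2$ at $\mu=0$. Wang et al. [14] obtained asymptotic results for high-dimensional shrinkage. Devijver and Gallopin [5] studied the selection of unknown blocks for covariance estimation. We know of no earlier result on how much an exactly minimax estimator can save when the blocks are unknown.

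Let $\mathcal B(p,b)$ be the set of positive definite $p\times p$ matrices that are block diagonal for *some* partition of the coordinates into sets of size at most $b$. We study the estimators

$$\hat\mu_\phi=\Big[1-\phi(H_1,\dots,H_k)\Big(\sum_{i=1}^kH_i\Big)^{-1}\Big]X,\tag{1.3}$$

where $H_i$ is either a multiple of $F_i$ or a statistic that uses only the knowledge that $\Sigma_i\in\mathcal B(p_i,b_i)$. In the second case $p_i$ may be arbitrarily larger than $n_i$. Theorem 2.1 gives conditions for minimaxity and a lower bound on the saving. It contains the theorem of [10].

We then show that the bound is sharp. For $k=1$ define

$$e^*=\sup_{\hat\mu}\ \inf_{\mu,\ \Sigma\in\mathcal B(p,b)}\frac{G(\hat\mu)}{G_0},\qquad t=\frac{b\log p}{n},\qquad \rho(n,p,b)=\frac1n+\min(t,t^2).\tag{1.4}$$

The supremum is over all estimators. This is the problem of [10] with equal sample sizes, in which we are not told which coordinates belong to which population. Theorem 2.2 states that $-\log e^*$ is of exact order $\rho(n,p,b)$ when $p$ is large, $3\le b\le p^{1/10}$ and $2b\le n\le p^{1/2}$. In this range, asymptotically all of the James–Stein saving can be guaranteed if and only if $n/(b\log p)\to\infty$.

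Several ideas are borrowed. Populations are combined by a version of [10, Lemma 2.2]. Rates of the form $1/n+(b\log p/n)^2$, and second-order corrections of plug-in estimates, are familiar for sparse precision matrices and related functionals [6, 12]. Our lower bound uses Le Cam's two-prior method, Hoeffding's variance calculation [8], and concealment by random shuffling in the spirit of [1]. A lower bound for estimating $X'\Sigma^{-1}X$ would not suffice here, since $\hat\mu$ need not be a multiple of $X$.

The estimators involve a search over partitions. We make no claim of computational efficiency, and we have not optimized the constants.

## 2. MAIN RESULTS

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. The first three lemmas concern one population, so we drop the index $i$. Whenever $b$ appears, we assume $1\le b\le p$ and $p\ge2$.

For positive definite matrices, let

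$$d(V_1,V_2)=\min\{u\ge0:e^{-u}V_2\preceq V_1\preceq e^uV_2\}$$

be the Thompson metric. Let $d_b(V_1,V_2)$ be the largest distance between corresponding principal submatrices of order at most $b$. It is defined as soon as those submatrices are positive definite, and $d_b\le d$.

All partitions $P$ below have blocks of size at most $b$. The matrix $V^P$ is obtained from $V$ by setting to zero the entries outside the diagonal blocks of $P$. Clearly

$$d(V_1^P,V_2^P)\le d_b(V_1,V_2).\tag{2.1}$$

**LEMMA 2.1.** *Let $V$ be symmetric with positive definite principal submatrices of order $b$, and let $\hat P$ minimize $d_b(V,V^P)$. Then, for every $\Sigma\in\mathcal B(p,b)$,*

$$d(V^{\hat P},\Sigma)\le5\,d_b(V,\Sigma).$$

*Proof.* Let $\Sigma=\Sigma^P$ and $\eta=d_b(V,\Sigma)$, and let $P^*$ be the common refinement of $P$ and $\hat P$. By (2.1), $d(V^P,\Sigma)\le\eta$. Hence

$$d_b(V,V^{\hat P})\le d_b(V,V^P)\le2\eta,$$

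and (2.1) gives $d(V^P,V^{P^*})\le2\eta$. Also $\Sigma^{P^*}=\Sigma^{\hat P}$. The successive distances along the chain

$$\Sigma,\quad V^P,\quad V^{P^*},\quad \Sigma^{\hat P},\quad V^{\hat P}$$

are therefore at most $\eta$, $2\eta$, $\eta$ and $\eta$. ∎

For $N\ge b$ and $V\sim W_b(N,I)$, let $\eta_N\ge0$ be a random variable with

$$\Pr(\eta_N>u)=\min\Big\{1,\binom pb\Pr\big(d(V/N,I)>u\big)\Big\}.$$

Its distribution depends only on $(N,p,b)$. If $S\sim W_p(N,\Sigma)$, the union bound shows that $d_b(S/N,\Sigma)$ is stochastically at most $\eta_N$, whatever $\Sigma$ is.

**LEMMA 2.2.** *Put $s=(b\log p)/N$. If $N\ge2b$, then $E\eta_N\le1+Cs$. If $N\ge2b+40$, then $E\sinh^4(5\eta_N)\le Cs^2e^{Cs}$.*

*Proof.* There is a set of at most $9^b$ unit vectors $z$ such that $\|T\|\le2\max_z|z'Tz|$ for every symmetric $b\times b$ matrix $T$ [13, Chapter 4]. If $d(V/N,I)>u$, then $V/N-I$ or $NV^{-1}-I$ has norm above $e^u-1$. Hence

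$$|y-1|>(e^u-1)/2\tag{2.2}$$

for one of at most $2\cdot9^b$ variables $y$, each distributed as $\chi^2_N/N$ or $N/\chi^2_{N-b+1}$. Inequality (2.2) implies $|\log y|>u/2$.

Chernoff's bound gives $\Pr(|\log(\chi_m^2/m)|>v)\le2e^{-cm\min(v,v^2)}$. Since $\log\{N/(N-b+1)\}\le2b/N$, we obtain

$$\Pr\big(d(V/N,I)>u\big)\le\exp\{Cb-cN\min(u,u^2)\}$$

for $u\ge8b/N$. For smaller $u$ the bound is trivial if $C\geq 8c$.

Thus $J=\min(\eta_N,\eta_N^2)$ is stochastically at most $C(s+\mathcal E/N)$, where $\mathcal E$ is standard exponential. We have $1/N\le Cs$, $\eta_N\le1+J$ and $\sinh^4(5\eta_N)\le CJ^2e^{20J}$. This proves the first assertion. It also proves the second when $N$ exceeds an absolute constant.

Only finitely many pairs $(N,b)$ remain. For these, (2.2) gives $\Pr(d(V/N,I)>u)\le Ce^{-41u/2}$, because $N-b+1\ge41$. Hence $E\sinh^4(5\eta_N)\le Cp^b\le Ce^{Cs}$. Since $s\ge c$ for these pairs, the second assertion follows. ∎

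We now define three versions of the statistic $H=H(x)$. In (1.3) it is evaluated at $x=X_i$.

**(a)** For unrestricted $\Sigma$ and $n\ge p$, let $H=(n-p+3)\,x'S^{-1}x$.

**(b)** For $\Sigma\in\mathcal B(p,b)$ and $n\ge b$, let

$$H=K_1\max_P\,x'(S^P)^{-1}x,\qquad K_1=\frac{b(n+2)}{Ee^{-\eta_n}}.$$

**(c)** For $\Sigma\in\mathcal B(p,b)$ and $n\ge4b+80$, put $N=\lceil n/2\rceil$ and $m=n-N$. Let $\hat\Sigma=V^{\hat P}$ be given by Lemma 2.1 with $V=N^{-1}\sum_{l\le N}Y_lY_l'$, ties being broken by a fixed rule. Let

$$H=K_2(m+2)\frac{(x'\hat\Sigma^{-1}x)^2}{\sum_{l>N}(x'\hat\Sigma^{-1}Y_l)^2},\qquad K_2=E\cosh^4(5\eta_N).$$

Each version is homogeneous of degree two in $x$. Set $\rho=1/(n-p+1)$ in case (a) and $\rho=\rho(n,p,b)$ in case (c). Also let

$$\Psi(h)=(h-1)^2+(h^{-1}-1)^2.$$

This function is convex on $(0,\infty)$, since $\Psi''=2+6h^{-4}-4h^{-3}\ge15/8$.

**LEMMA 2.3.** *Fix $x\ne0$, and put $\lambda=x'\Sigma^{-1}x$ and $h=H/\lambda$. In each of the three cases,*

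$$Eh^{-2}\le Eh^{-1}<\infty.\tag{2.3}$$

*In case (c), and in case (a) with $n\ge p+4$, we also have*

$$Eh\le Ce^{C\rho},\qquad\text{and}\qquad E\Psi(h)\le C\rho\ \text{ if }\rho\le1.\tag{2.4}$$

*Proof.* (a) Here $h=(m+2)/\chi_m^2$ with $m=n-p+1$. Both sides of (2.3) equal $m/(m+2)$. For $m\ge5$, the first two positive and negative moments of $\chi^2_m$ give (2.4).

(b) Write $\bar F=H/K_1$ and $\lambda_B=x_B'(\Sigma_{BB})^{-1}x_B$, and let $\Sigma=\Sigma^{P_0}$. Then $\bar F\ge\sum_{B\in P_0}\lambda_B/U_B$, where $U_B\sim\chi^2_{n-|B|+1}$. A harmonic mean is at most the arithmetic mean, so $\lambda/\bar F\le\sum_B(\lambda_B/\lambda)U_B$. Therefore $E(\lambda/\bar F)^2\le n(n+2)$.

Any partition $P$ cuts a block $B\in P_0$ into at most $b$ pieces, and each piece $B'$ has $\lambda_{B'}\le\lambda_B$. Hence $x'(\Sigma^P)^{-1}x\le b\lambda$, and (2.1) gives $n\bar F\le b\lambda\exp\{d_b(S/n,\Sigma)\}$. Together these bounds yield

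$$Eh^{-2}\le n(n+2)/K_1^2\le Eh^{-1}.\tag{2.5}$$

(c) Conditioning on the first $N$ observations, we have $h^{-1}=QU/\{K_2(m+2)\}$. Here $U\sim\chi_m^2$ is independent of

$$Q=\frac{(z'Tz)(z'T^{-1}z)}{(z'z)^2},\qquad z=\hat\Sigma^{-1/2}x,\quad T=\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}.$$

The Cauchy–Schwarz and Kantorovich inequalities give $1\le Q\le\cosh^2d(\hat\Sigma,\Sigma)$. By Lemma 2.1, $EQ^2\le K_2$. Consequently

$$Eh^{-2}\le \frac{m}{K_2(m+2)}\le Eh^{-1}.$$

Lemma 2.2 gives $E(Q-1)^2\le Ct^2e^{Ct}$ and $1\le K_2\le(1+Cte^{Ct})^2$. Since $Eh\le K_2(m+2)/(m-2)$ and $t\le1+\rho$, the first part of (2.4) follows.

If $\rho\le1$, then $t\le1$, and both $Q/K_2$ and $K_2/Q$ are within $Ct$ of $1$ in $L^2$. Both $U/(m+2)$ and its reciprocal are within $Cn^{-1/2}$ of $1$ in $L^2$. By independence, $E\Psi(h)\le C(t^2+1/n)$. ∎

**THEOREM 2.1.** *Let $p=\sum p_i\ge3$. For each $i$, let $H_i$ be one of the statistics (a)–(c), and suppose that population $i$ satisfies the conditions stated for that statistic.*

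*(i) If $\phi$ is measurable, nondecreasing in each argument, and $0\le\phi\le2(p-2)$, then $\hat\mu_\phi$ is minimax under (1.1). Its risk is everywhere less than that of $X$ if also $\phi>0$ and $\sup\phi<2(p-2)$. Both statements remain true when each $H_i$ is multiplied by a constant not less than one.*

*(ii) Suppose each $H_i$ is of type (c), or of type (a) with $n_i\ge p_i+4$. Then, for $\phi\equiv p-2$ and at every parameter point,*

$$G(\hat\mu_\phi)\ge\exp\big(-C\max_i\rho_i\big)\,G_0.$$

*Proof.* Part (i) uses only homogeneity and (2.3). Both are preserved when $H_i$ is multiplied by a constant not less than one.

Fix $x$ with all $x_i\neq0$. Put $\lambda_i=x_i'\Sigma_i^{-1}x_i$, $\lambda=\sum\lambda_i$, $H=\sum H_i$ and $\psi=\phi/H$. With the other statistics held fixed, $g(H_i)=\phi H_i^2/H^2$ is bounded, nonnegative and nondecreasing in $H_i$. Hence

$$g(H_i)\frac{H_i-\lambda_i}{H_i^2}\ge g(\lambda_i)\frac{H_i-\lambda_i}{H_i^2}.$$

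By independence and (2.3), the right side has nonnegative expectation. Summing over $i$ gives

$$\lambda E(\phi/H^2)\le E(\phi/H).\tag{2.6}$$

With $\bar\psi(x)=E\psi$, it follows that $\lambda E\psi^2\le(\sup\phi)\bar\psi$. In particular $\bar\psi\le(\sup\phi)/\lambda$, and the risk is finite.

Let $\varphi$ be the density of $X$. Along a ray $x=sz$ with $\|z\|=1$,

$$s^{p-3}\{x'\Sigma^{-1}(x-\mu)-(p-2)\}\varphi(x)=-\frac{\partial}{\partial s}\{s^{p-2}\varphi(sz)\}.$$

The integral of the right side over $(s_0,\infty)$ is nonnegative for every $s_0\geq 0$, and it vanishes for $s_0=0$. The function $s^2\bar\psi(sz)$ is bounded, nonnegative and nondecreasing in $s$, so it is a mixture of indicators of half-lines. Integration in polar coordinates therefore gives

$$E\{\psi X'\Sigma^{-1}(X-\mu)\}\ge(p-2)E\psi,$$

with equality for constant $\phi$. Thus

$$G(\hat\mu_\phi)\ge\{2(p-2)-\sup\phi\}E\psi,$$

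which proves (i).

Now let $\phi\equiv p-2$, and put $h_i=H_i/\lambda_i$ and $h=\sum(\lambda_i/\lambda)h_i$. The same calculation gives

$$G(\hat\mu_\phi)=(p-2)^2E\frac{e(X)}{X'\Sigma^{-1}X},\qquad e(x)=E(2h^{-1}-h^{-2})\ge Eh^{-1},\tag{2.7}$$

where the inequality is (2.6). Hence $e(x)\ge1/\max_iEh_i$. By convexity of $\Psi$, we also have

$$e(x)=1-E(h^{-1}-1)^2\ge1-\max_iE\Psi(h_i).$$

Use the second bound when $\max_i\rho_i$ is below a small absolute constant, and the first otherwise. Then (2.4) gives (ii). ∎

*Remark 2.1.* Taking $H_i=F_i\max_j(n_j-p_j+3)$ in part (i) gives Theorem 2.1 of [10]. Statistic (c) uses the individual observations. By sufficiency and convexity, the conditional expectation of $\hat\mu_\phi$ given $X,S_1,\dots,S_k$ has no larger risk.

*Remark 2.2.* The unknown blocks need only be approximately independent. Suppose a population has covariance matrix within a known distance $\epsilon$ of $\mathcal B(p,b)$ in the metric $d$. Lemma 2.1 then gives $d(\hat\Sigma,\Sigma)\le5d_b(V,\Sigma)+6\epsilon$. Hence part (i) holds for statistic (c) with $K_2=E\cosh^4(5\eta_N+6\epsilon)$.

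We turn to the converse, and from now on $k=1$. The proof compares two priors, indexed by $\sigma=0,1$. They produce nearly the same distribution of the data but call for different amounts of shrinkage.

Fix an integer $a\ge1$ and $0<\theta<1$. Put

$$q=a+1,\qquad\kappa=(1-\theta^2)^{-1},\qquad A=\kappa^{(n+1)/a},$$

and assume that $q\le b$ and $q^2A\le p/16$.

A *group* consists of $q$ coordinates labelled $0,\dots,a$. Their means are independent $N(0,1)$ variables, and their covariance matrix is

$$I+e_0\beta'+\beta e_0',\qquad\beta=\theta a^{-1/2}(0,s_1,\dots,s_a)',\qquad s_j\in\{0,\pm1\},$$

where $e_0$ is the unit vector for label $0$. In an *idle* group, all $s_j$ are zero. In an *active* group, $(s_1,\dots,s_a)$ has a conditional law given the means that depends on $\sigma$. This law is specified in the proof of Theorem 2.2.

The prior takes $M=\lfloor p/q\rfloor$ independent groups, each idle or active with probability $1/2$. It assigns their coordinates to the positions $1,\dots,Mq$ by a uniform random bijection. The remaining positions have independent $N(0,1)$ means, unit variances and no correlations. The eigenvalues in a group belong to $\{1,1\pm\|\beta\|\}$, so

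$$\Sigma\in\mathcal B(p,b),\qquad\Sigma_{jj}=1,\qquad\tfrac12I\preceq\Sigma^{-1}\preceq2\kappa I.\tag{2.8}$$

Subscripts on $X$ and $\mu$ now denote coordinates. Let $Z_j\in\mathbb R^{n+1}$ collect the $j$th coordinates of $X,Y_1,\dots,Y_n$, and let $Z=(Z_1,\dots,Z_p)$. Write $E_\sigma$ and $\Pr_\sigma$ for expectation and probability under prior $\sigma$. Let $\tau$ be the total variation distance between the two laws of $Z$.

Each $Z_j$ has law $\Phi=N(0,2)\otimes N_n(0,I)$. For a nonempty set $R$ of labels, let $f_{\sigma,R}$ be the density, with respect to $\Phi^{|R|}$, of the corresponding observations in an active group. Its $L^2(\Phi^{|R|})$ norm satisfies

$$\|f_{\sigma,R}\|^2\le A^{|R|-1}.\tag{2.9}$$

Indeed, $f_{\sigma,R}=1$ if $0\notin R$. If $0\in R$, fix the parameters and compare with the same means and identity covariance. The likelihood ratio has second moment

$$(1-\|\beta_R\|^2)^{-(n+1)}\le\{1-\theta^2(|R|-1)/a\}^{-(n+1)}\le A^{|R|-1},$$

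by Bernoulli's inequality. Integrating out the parameters replaces this ratio by its conditional expectation, which proves (2.9).

**LEMMA 2.4.** *Let $\xi_0,\dots,\xi_N$ be independent and identically distributed, and let $g(\xi_0,\xi_1,\dots,\xi_q)$ be square integrable, with $q\le N$. For $R\subset\{1,\dots,q\}$ put $g_R=E(g\mid\xi_0,\xi_R)$. Let $U$ be the average of $g(\xi_0,\xi_{\iota(1)},\dots,\xi_{\iota(q)})$ over all injections $\iota$ into $\{1,\dots,N\}$. Then*

$$EU^2\le\sum_{r=0}^q(q^2/N)^r\max_{|R|=r}Eg_R^2.$$

*Proof.* Expand $U^2$ as an average over two independent uniform injections. Their images share $r$ points with probability at most $\binom qr(q/N)^r\le(q^2/N)^r$. Given $\xi_0$ and the shared variables, the two factors are independent. By the Cauchy–Schwarz inequality, the expectation of their product is at most $\max_{|R|=r}Eg_R^2$. ∎

**LEMMA 2.5.** *For the priors above,*

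$$\tau\le\frac{8q}p+\frac pq\Big\{\sum_{r=2}^q\Big(\frac{8q^2}p\Big)^r\max_{|R|=r}\|f_{1,R}-f_{0,R}\|^2\Big\}^{1/2}.\tag{2.10}$$

*Further, let $j\le Mq$. Let $u$ be a function of the label placed at position $j$ and of the parameters and observations of its group. Then*

$$E_\sigma\{E_\sigma(u\mid Z)-E_\sigma(u\mid Z_j)\}^2\le Cq^2A\,p^{-3/4}(E_\sigma u^8)^{1/4}.\tag{2.11}$$

*Proof.* Since $(M-1)q\ge p/2$, Chebyshev's inequality shows that the idle groups among any $M-1$ groups occupy at least $p/8$ positions, except with probability at most $8q/p$.

To prove (2.10), condition on which groups are idle, and suppose that they occupy at least $p/8$ positions. Change the active groups from law $0$ to law $1$ one at a time. At each step, reveal the positions and observations of the other active groups. The group being changed is then placed by a uniform injection among $N\ge p/8$ positions, and the rest of these positions carry independent $\Phi$ observations.

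The difference between the two conditional densities is the average $U$ of Lemma 2.4, with $g$ equal to the difference between the two active-group densities. Its marginals of order $0$ and $1$ vanish. Each of the at most $p/q$ steps costs at most $(EU^2)^{1/2}$ in total variation. This gives (2.10).

To prove (2.11), first suppose $|u|\le T$. After subtracting $E_\sigma(u\mid Z_j)$, we may assume that this conditional mean is zero and that $|u|\le2T$. Let $\mathcal G$ reveal the positions and observations of the active groups other than the group at $j$, and also the observations beyond position $Mq$. This information is independent of the contents of the group at $j$ and of the label at $j$.

Given $\mathcal G$, the other $a$ members of that group are placed uniformly among the $N$ unrevealed positions other than $j$. We have $N\ge p/8$ except with probability $8q/p$. The unrevealed observations have density at least $1/2$ with respect to $\Phi^{N+1}$, because the group at $j$ is idle with probability $1/2$.

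Weighting their law by $u$ gives a signed density $U$ of the form in Lemma 2.4, with $\xi_0=Z_j$ and $a$ further arguments. Here $g_\emptyset=0$. Also, $|g_R|$ is at most $2T$ times a mixture of $1$ and densities $f_{\sigma,R'}$ with $|R'|=|R|+1$. By (2.9), $\|g_R\|^2\le4T^2A^{|R|}$. Thus, when $N\ge p/8$,

$$E_\sigma\big[\{E_\sigma(u\mid Z,\mathcal G)\}^2\mid\mathcal G\big]\le2\|U\|^2\le8T^2\sum_{r\ge1}(8q^2A/p)^r.$$

By Jensen's inequality, the left side of (2.11) is at most $CT^2q^2A/p$.

For general $u$, truncate at $T=(pE_\sigma u^8)^{1/8}$. The discarded part has second moment at most $E_\sigma u^8/T^6=T^2/p$. The map $u\mapsto E_\sigma(u\mid Z)-E_\sigma(u\mid Z_j)$ is an $L^2$ contraction, so (2.11) follows. ∎

For $\ell\ge1$, let $\zeta(y)$ be $y/\ell$ truncated to $[-1,1]$. With $y\sim N(0,1)$, put

$$\alpha=E\{y\zeta(y)\}=\Pr(|y|\le\ell)/\ell\in[1/(2\ell),\,1/\ell].$$

Since $\alpha y$ is the best linear approximation to $\zeta(y)$,

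$$E\{\zeta(y)/\alpha-y\}^2\le\frac{E(|y|-\ell)_+^2}{\alpha^2\ell^2}\le4e^{-\ell^2/2}.\tag{2.12}$$

**LEMMA 2.6.** *Suppose that, for $j\le Mq$,*

$$E_\sigma\{(\Sigma^{-1}\mu)_j\mid\mu_j\}=\omega_\sigma\mu_j+\Delta_\sigma\zeta(\mu_j)/\alpha,\tag{2.13}$$

*where $\omega_\sigma\ge1$ and $\Delta_\sigma\ge0$. Put $c_\sigma=(1+\omega_\sigma+\Delta_\sigma)^{-1}$ and $\gamma=\kappa^2q^3Ap^{-3/4}$. If $0\le\varepsilon\le1$ and $G(\hat\mu)\ge(1-\varepsilon)G_0$ for all $\mu$ and all $\Sigma\in\mathcal B(p,b)$, then*

$$p^{-1}E_\sigma\|\hat\mu-(1-c_\sigma)X\|^2\le8\varepsilon c_\sigma+64c_\sigma^2\Delta_\sigma^2e^{-\ell^2/2}+C\gamma.\tag{2.14}$$

*Proof.* Put $\xi=X-\mu$, $w=\hat\mu-(1-c_\sigma)X$ and

$$v=\Sigma^{-1}\{(1-c_\sigma)\xi-c_\sigma\mu\},\qquad\bar v=E_\sigma(v\mid Z).$$

Let $\bar\lambda=E_\sigma X'\Sigma^{-1}X$. Then $\bar\lambda\ge p$, and (2.13) gives $\bar\lambda\ge Mq/c_\sigma\ge p/(2c_\sigma)$.

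The average saving of $(1-c_\sigma)X$ is $2c_\sigma p-c_\sigma^2\bar\lambda\le p^2/\bar\lambda$. Expanding the loss around this estimator and using (2.8),

$$E_\sigma G(\hat\mu)\le\frac{p^2}{\bar\lambda}-2E_\sigma w'\bar v-\frac12E_\sigma\|w\|^2\le\frac{p^2}{\bar\lambda}-\frac14E_\sigma\|w\|^2+4E_\sigma\|\bar v\|^2.$$

By Jensen's inequality, $E_\sigma G_0\ge(p-2)^2/\bar\lambda\ge p^2/\bar\lambda-4$. Hence

$$E_\sigma\|w\|^2\le8\varepsilon c_\sigma p+16+16E_\sigma\|\bar v\|^2.\tag{2.15}$$

It remains to bound $\bar v$. Because $\Sigma_{jj}=1$, the $j$th coordinates of $\xi,Y_1,\dots,Y_n$ are independent of the parameters. Also $E\{(\Sigma^{-1}\xi)_j\mid\xi_j,\mu,\Sigma\}=\xi_j$, and both $\xi_j$ and $\mu_j$ have conditional mean $X_j/2$ given $Z_j$. For $j\le Mq$, (2.13) and the choice of $c_\sigma$ therefore give

$$E_\sigma(v_j\mid Z_j)=-c_\sigma\Delta_\sigma E_\sigma\{\zeta(\mu_j)/\alpha-\mu_j\mid X_j\}.$$

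The variable $v_j$ involves only one group, so (2.8) gives $(E_\sigma v_j^8)^{1/4}\le C\kappa^2q$. By (2.11), (2.12) and orthogonality,

$$E_\sigma\bar v_j^2\le4c_\sigma^2\Delta_\sigma^2e^{-\ell^2/2}+C\gamma.$$

Each of the fewer than $q$ remaining positions has $E_\sigma v_j^2\le1$. Substitution in (2.15) proves the lemma. ∎

**THEOREM 2.2.** *Let $k=1$, and let $e^*$ and $\rho=\rho(n,p,b)$ be as in (1.4). There are positive absolute constants $c$, $C$ and $p_0$ with the following properties.*

*(i) If $p\ge3$, $1\le b\le p$ and $n\ge2b$, then $e^*\ge e^{-C\rho}$. This fraction is guaranteed by a minimax estimator of the form (1.3).*

*(ii) If $p\ge p_0$, $3\le b\le p^{1/10}$ and $b\le n\le p^{1/2}$, then $e^*\le e^{-c\rho}$.*

*Proof.* (i) For $n\ge4b+80$, this is Theorem 2.1(ii). Otherwise use statistic (b) with $\phi\equiv p-2$. By (2.5), (2.7) and Lemma 2.2,

$$\frac{G(\hat\mu_\phi)}{G_0}\ge\frac{n(Ee^{-\eta_n})^2}{b^2(n+2)}\ge cp^{-2}e^{-Ct}.$$

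In this case $t\ge(\log p)/84$, so the right side is at least $e^{-C\rho}$.

(ii) It is enough to consider estimators for which $e=\inf G(\hat\mu)/G_0\ge0$. Put $\varepsilon=(1-e)_+$.

*Step 1: a two-point inequality.* Take $\ell=6$. Suppose that a pair of priors satisfies (2.13) with

$$\tau\le\tfrac14,\qquad1\le\omega_0\le\omega_1\le2,\qquad0\le2\Delta_0\le\Delta_1\le1.\tag{2.16}$$

Then $1/4\le c_\sigma\le1/2$ and $c_0-c_1\ge\Delta_1/32$.

The variable $\|X\|^2$ has mean $2p$ and variance at most $8qp$. Hence $\Pr_0(\|X\|^2<p)\le8q/p\le1/4$. Integrating against the minimum of the two densities of $Z$ gives

$$\sum_{\sigma=0}^1E_\sigma\|\hat\mu-(1-c_\sigma)X\|^2\ge\frac{(c_0-c_1)^2p}{2}\big\{{\Pr}_0(\|X\|^2\ge p)-\tau\big\}\ge\frac{\Delta_1^2p}{4096}.$$

By (2.14), the left side is at most $p(8\varepsilon+32e^{-18}\Delta_1^2+C\gamma)$. Since $32e^{-18}<1/8192$,

$$\varepsilon\ge c\Delta_1^2-C\gamma.\tag{2.17}$$

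*Step 2: the term $1/n$.* Take $a=1$ and $\ell=6$. In an active group, let $s_1=\pm1$ have conditional mean $-\sigma\zeta(\mu_0)\zeta(\mu_1)$. Within such a group,

$$(\Sigma^{-1}\mu)_0=\kappa(\mu_0-\theta s_1\mu_1),$$

and symmetrically for label $1$. Thus (2.13) holds with

$$\omega_\sigma=(1+\kappa)/2,\qquad\Delta_\sigma=\sigma\kappa\theta\alpha^2/2.$$

By (2.9), each active-group density is within $(A-1)^{1/2}$ of $1$ in $L^2$. Hence (2.10) gives $\tau\le C/p+C(A-1)^{1/2}$, where $A=(1-\theta^2)^{-(n+1)}$.

Choose $n\theta^2$ to be a sufficiently small absolute constant. For large $p$, (2.16) then holds and $\gamma\le Cp^{-3/4}$. Since $n\le p^{1/2}$, (2.17) yields

$$\varepsilon\ge c/n.\tag{2.18}$$

*Step 3: priors that agree on every pair of coordinates.* Let $a$ be the largest even integer less than $b$, so that $a\ge\max(2,b/2)$. In an active group, select a subset of the labels $1,\dots,a$, independently of the means:

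- For $\sigma=0$, select a uniformly random half of them.
- For $\sigma=1$, select all or none, each with probability $1/2$.

Unselected labels have $s_j=0$. Draw an independent uniform sign $s$ for the group. Given $s$ and the means, the selected $s_j$ are independent signs with means $s\zeta(\mu_j)$.

Each label $j\ge1$ is selected with probability $1/2$ under both priors. The observations with labels $1,\dots,a$ are independent under both priors. Therefore $f_{0,R}=f_{1,R}$ for $|R|\le2$, and (2.9) and (2.10) give

$$\tau\le Cq^2A^{3/2}p^{-1/2}.$$

We shall choose $\kappa\le e^{t/100}$. Then $\kappa\le p^{1/100}$ and $A\le p^{1/25}$. As $q\le p^{1/10}$, the condition $q^2A\le p/16$ holds for large $p$, and

$$\tau\le Cp^{-1/5},\qquad\gamma\le p^{-1/3}.\tag{2.19}$$

Next we verify (2.13). Suppose $l$ labels are selected, and put $\kappa_l=(1-\theta^2l/a)^{-1}$. Within the group,

$$(\Sigma^{-1}\mu)_0=\kappa_l(\mu_0-\beta'\mu),\qquad(\Sigma^{-1}\mu)_j=\mu_j-\kappa_l\beta_j(\mu_0-\beta'\mu)\quad(j\ge1).$$

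The first expression has conditional mean $\kappa_l\mu_0$ given $\mu_0$. The second equals $\mu_j$ for an unselected label. For a selected label, its conditional mean given $\mu_j$ is

$$\mu_j+\kappa_l\frac{\theta^2}a\{\mu_j+(l-1)\alpha\zeta(\mu_j)\}.$$

Averaging over labels and over $l$ gives (2.13) with

$$\omega_\sigma=1+\frac2qE_\sigma(\kappa_l-1),\qquad\Delta_\sigma=\frac{\theta^2\alpha^2}{aq}E_\sigma\{\kappa_l\,l(l-1)\}.$$

Counting idle groups, $l=a/2$ with probability $1/2$ under prior $0$, and $l=a$ with probability $1/4$ under prior $1$. Otherwise $l=0$. Since $\kappa_l$ is increasing and convex in $l$,

$$1\le\omega_0\le\omega_1\le\kappa,\qquad0\le2\Delta_0\le\Delta_1=(\kappa-1)\alpha^2\frac{a-1}{4(a+1)}.\tag{2.20}$$

*Step 4: the term $t^2$.* In Step 3 take $\ell=6$ and $\kappa=\min(2,e^{t/100})$. By (2.19) and (2.20), condition (2.16) holds for large $p$, and (2.17) gives

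$$\varepsilon\ge c\min(1,t^2)-Cp^{-1/3}.$$

If $t^2\ge1/n$, then $n\le(b\log p)^2$. In that case $t^2\ge p^{-1/5}/\log^2p$, and the last term is negligible. If $t^2<1/n$, we use (2.18) instead. Combining the two bounds,

$$e\le1-c\{1/n+\min(1,t^2)\}.\tag{2.21}$$

*Step 5: large $t$.* Suppose $t\ge100$. In Step 3 take $\kappa=e^{t/100}$ and $\ell^2=2\log\kappa$. We have $c_1\Delta_1\le1$, and (2.20) gives $c_1\le C(\log\kappa)/\kappa$. Applying (2.14) with $\sigma=1$ and using (2.19) gives

$$E_1\|\hat\mu-X\|^2\le Cp\kappa^{-1/2}.$$

Let $\mathcal A$ be the event $\|\hat\mu-X\|^2>p\kappa^{-1/4}$. By Markov's inequality and (2.19),

$${\Pr}_0(\mathcal A)\le{\Pr}_1(\mathcal A)+\tau\le C\kappa^{-1/4}.$$

Under prior $0$ we have $\|\beta\|^2\le1/2$ in every group, so $\Sigma^{-1}\preceq4I$. Put $W=L(\mu,X)\sim\chi_p^2$. The reduction in loss $W-L(\mu,\hat\mu)$ is at most $W$, and it is also at most $4\|\hat\mu-X\|W^{1/2}$. Using the first bound on $\mathcal A$ and the second on its complement,

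$$E_0G(\hat\mu)\le\{p(p+2){\Pr}_0(\mathcal A)\}^{1/2}+4p\kappa^{-1/8}\le Cp\kappa^{-1/8}.$$

On the other hand, $E_0X'\Sigma^{-1}X\le5p$, so $E_0G_0\ge(p-2)^2/(5p)$. Therefore $e\le Ce^{-t/800}$.

This proves (ii) when $t$ exceeds a sufficiently large absolute constant. For smaller $t$, (ii) follows from (2.21). ∎

*Remark 2.3.* Let $p\to\infty$ with $3\le b\le p^{1/10}$ and $2b\le n\le p^{1/2}$. Theorem 2.2 gives three thresholds.

1. A fixed positive fraction of the James–Stein saving can be guaranteed if and only if $b\log p=O(n)$.
2. A fraction tending to one can be guaranteed if and only if $b\log p=o(n)$.
3. The fraction $1-O(1/n)$, with $n\to\infty$, can be guaranteed if and only if $(b\log p)^2=O(n)$.

When the partition is known and $n\ge2b+4$, Theorem 2.1(ii) with statistic (a) guarantees $1-O(1/n)$ for every $p\ge3$. The term $\min(t,t^2)$ is therefore the cost of not knowing the partition.

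*Remark 2.4.* Step 2 uses only blocks of size two, so (2.18) also holds for $b=2$. Steps 3–5 need blocks of size at least three. We have not determined the order of $-\log e^*$ for $b=2$ when $n$ is small compared with $\log^2p$.
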